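\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\IN}{\mathrm{in}}
\newcommand{\OUT}{\mathrm{out}}
\newcommand{\jam}{\mathrm{jam}}
\newcommand{\tm}{\overline{\theta}}
\newcommand{\rj}{\overline{\rho}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Queue position backpressure and the maximal macroscopic fundamental diagram of kinematic wave networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability theorems for backpressure signal control apply when demand lies inside the capacity region. They do not say how much traffic a network can move once it is heavily congested. That regime is usually described by a macroscopic fundamental diagram (MFD), whose congested branch is known to be unstable in networks with turning traffic. This paper determines the largest MFD that signal control can produce and gives a decentralized policy that approaches it. The setting is any strongly connected network of first order kinematic wave arcs with concave flow-density relations and fixed turning fractions, in which the intersections limit the flow before the arcs do and any movement may be held at red.

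We give an explicit concave function $G$ such that no policy sustains a flow above $G(N)$ at accumulation $N$. Queue position backpressure (QPBP) uses the net inflow of each adjacent arc and the time integral of the position of its queue tail. It has one small parameter $\eta$, and it requires decisions every $\eta^2$ time units and a lost time fraction of order $\eta$. From any state in which no arc is empty or fully jammed, we prove that QPBP reaches a flow within $O(\sqrt{\eta})$ of $G(N)$, on the congested branch as well as the others, and follows $G$ when $N$ changes slowly. In the limit of long trips and $\eta\to0$, the accumulation obeys the one-dimensional reservoir equation of perimeter control as long as its solution stays below jam. In that limit, no policy with the same admissions has a smaller accumulation at any time.

\medskip
\noindent\textbf{Keywords}: Decentralized control, backpressure, macroscopic fundamental diagram, kinematic waves, spillback, perimeter control
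\end{abstract}

\section{Introduction}

Two approaches dominate the theory of network-wide signal control. Backpressure (BP), which originates in \cite{TE} and was brought to road traffic in \cite{Wong,Varaiya}, lets each intersection act on local queues. In point queue models it stabilizes every demand in the interior of the capacity region; see \cite{Review} for a recent survey. Perimeter control \cite{Daganzo07} is meant for demands outside that region. It treats a district as a reservoir whose flow is a function of the number of vehicles it contains. This function is the macroscopic fundamental diagram (MFD) \cite{GD}.

The reservoir description is an assumption about the dynamics inside the district, and it can fail. Variational theory gives the MFD of a single route, and upper bounds for homogeneous networks \cite{DG}. When routes overlap, however, evenly congested states are unstable: vehicles gather on a few roads, and the network can lock far below jam density \cite{DGG,GJG}. Related gridlock phases appear in min-plus models \cite{FGQ}. Signal control has not appeared to be a remedy. Gayah, Gao and Nagle \cite{GGN} found that locally adaptive signals have little effect in heavy congestion, and Laval and Zhou \cite{LZ} observed that congested flows tend to be insensitive to the signal policy. Combinations of BP and perimeter control have been evaluated by simulation \cite{TKG}. To our knowledge, no decentralized policy has been proved to reach the best possible flow at every accumulation in a general kinematic wave network.

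Li and Jabari \cite{LJ} formulated backpressure in the kinematic wave model and argued that a controller should look at where the vehicles on a road are. Their position weighted backpressure (PWBP) is motivated by two situations that counts do not reveal: a queue that reaches the entrance of a road, and a green signal with no vehicle at the stop line. They reported from simulations that PWBP recovers well from heavy congestion, and they proposed the joint study of interior and perimeter control as future work. This raises the question of how good the congested performance of a position-based local controller can be.

This paper shows that it can be asymptotically as good as that of any controller. We work with first order concave dynamics and fixed, irreducible turning fractions. We assume that signals may hold any movement and that intersections limit the flow before arcs do. The results are as follows.
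\begin{enumerate}
\item An explicit concave function $G$ bounds the long-run flow of every policy, centralized or not (Proposition~\ref{P:upper}).
\item A local policy with a small parameter $\eta$, called \emph{queue position backpressure} (QPBP), brings the flow within $O(\sqrt\eta)$ of $G(N)$ from any state with no empty or fully jammed arc. It keeps the flow there while the accumulation $N$ varies slowly and stays away from zero and jam (Theorem~\ref{T:main}). The policy does not use $N$, $G$, or the network-wide distribution of flow. In a closed network without lost time, decreasing $\eta$ in stages gives exactly $G(N)$ (Corollary~\ref{C:closed}).
\item In the limit of long trips and $\eta\to0$, a network under QPBP is a reservoir with MFD $G$. For given admissions that keep this reservoir below jam, QPBP minimizes the limiting accumulation at every time (Theorem~\ref{T:reservoir}). In particular, it recovers from congestion in asymptotically minimal time.
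\end{enumerate}
BP and PWBP do not have these properties. Proposition~\ref{P:example} gives a closed network that both drive into gridlock at about one tenth of its jam accumulation.

The policy rests on the following observation. Suppose that all queue tails lie at the same fraction of their arcs. If this fraction is strictly between zero and one, no arc is starved or blocked, and the intersections can run at capacity. If it is zero, no vehicle is waiting, and if it is one, no road space is spare. In each case, moving vehicles between arcs cannot raise the flow. QPBP therefore equalizes queue positions. It does so slowly, on top of a fast backpressure loop that holds the arc counts nearly fixed and so suppresses the instability of the congested branch.

Several ingredients come from earlier work. The use of vehicle positions in pressures is due to \cite{LJ}, and queues normalized by storage serve as pressures in \cite{Kouvelas,Gregoire}. We use the Lax--Hopf formula \cite{Daganzo05,ABS} and the division of an arc by a separating shock, as in \cite{HPS}. The constant added to our weights is the drift-plus-penalty device \cite{Neely}. Kanoria and Qian \cite{KQ} proved near-optimality of a backpressure variant in closed queueing networks without kinematic waves. Lemma~\ref{L:geom} is a continuous relative of the perceptron boundedness theorem \cite{BL}.

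The results are asymptotic. Signal decisions must be frequent, and lost times short, relative to the time needed to traverse an arc. The constants depend on the network and are not estimated.

Section~\ref{S:model} sets up the model, the function $G$ and the policy. Section~\ref{S:proof} proves the main theorem. Section~\ref{S:perimeter} treats perimeter control and recovery, and Section~\ref{S:end} lists what remains open.

\section{Problem formulation}\label{S:model}

\subsection{Notation}

The network has a finite set of nodes and $J$ arcs. Each arc carries one first-in-first-out stream, so a turning lane with its own queue is a separate arc. A fraction $\pi_{ab}$ of the flow that leaves arc $a$ enters arc $b$, and we call $b$ a successor of $a$ if $\pi_{ab}>0$. The matrix $\Pi=(\pi_{ab})$ is stochastic and irreducible. Its invariant probability vector $\nu$ has positive entries. Entries and exits are added in Section~\ref{Ss:nodes}.

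Let $B=\Pi^{\top}-I$ and let $B_a$ be the column of $B$ that belongs to arc $a$. Each $B_a$ has zero sum and Euclidean norm $\|B_a\|\le\sqrt2$. The kernel of $B$ is spanned by $\nu$, and the kernel of $B^{\top}$ consists of the constant vectors. We write $\Delta f=f(t)-f(s)$ when the interval $[s,t]$ is understood.

\subsection{Arc dynamics}

Arc $a$ has length $l_a$ and a concave Lipschitz flow-density relation $Q_a$ on $[0,\rj_a]$, which vanishes at both ends and has maximum $C_a>0$. Its density solves $\partial_t\rho_a+\partial_xQ_a(\rho_a)=0$. We use the cumulative count $H_a(x,t)$, which satisfies $\partial_xH_a=-\rho_a$ and $\partial_tH_a=Q_a(\rho_a)$ almost everywhere, with $H_a(l_a,0)=0$. Put
\[
U_a(t)=H_a(0,t),\quad D_a(t)=H_a(l_a,t),\quad n_a=U_a-D_a,\quad N=\sum_an_a,\quad \Theta=\sum_aD_a .
\]
Thus $n_a$ is the number of vehicles on arc $a$, $N$ is the accumulation, and $\dot\Theta$ is the total flow through the intersections. The jam accumulation is $N_{\jam}=\sum_a\rj_al_a$.

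Dropping the arc index, define
\begin{equation}\label{E:Gamma}
\Gamma(x,r)=\max_{0\le\rho\le\rj}\big(rQ(\rho)-x\rho\big),\qquad x\in\mathbb R,\ r\ge0 .
\end{equation}
The kinematic wave solution is given by the Lax--Hopf formula \cite{Daganzo05,ABS}, which we take as the definition of the arc model: $H=\min\{H^0,H^{\IN},H^{\OUT}\}$, where
\begin{align*}
H^0(x,t)&=\min_{0\le x'\le l}\ \{H(x',0)+\Gamma(x-x',t)\},\\
H^{\IN}(x,t)&=\min_{0\le s\le t}\ \{U(s)+\Gamma(x,t-s)\},\\
H^{\OUT}(x,t)&=\min_{0\le s\le t}\ \{D(s)+\Gamma(x-l,t-s)\}.
\end{align*}
The \emph{supply slack} and the \emph{demand slack} are the nonnegative continuous functions
\[
\sigma(t)=\min\{H^0,H^{\OUT}\}(0,t)-U(t),\qquad \delta(t)=\min\{H^0,H^{\IN}\}(l,t)-D(t).
\]
The arc is \emph{blocked} when $\sigma=0$, which describes spillback to its entrance. It is \emph{starved} when $\delta=0$, which means that no vehicle is waiting at its stop line.

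\subsection{Boundary dynamics and intersection control}\label{Ss:nodes}

A phase at node $i$ is a vector of nonnegative service rates $u_a$ for its inbound arcs, with $u_a\le C_a$ and $\sum_a\pi_{ab}u_a\le C_b$. The finite set $\mathcal P_i$ of phases is closed under replacing any coordinate by zero. In other words, any movement can be held at red. A policy selects a vector $u(t)$ in $\mathcal P=\prod_i\mathcal P_i$, and the flows satisfy
\begin{equation}\label{E:cons}
0\le\dot D_a\le u_a,\qquad n(t)=n(0)+BD(t)+\xi(t).
\end{equation}
Here $\xi_b(t)$ is the cumulative net inflow at the entrance of $b$ due to trips that begin or end there and to deviations from the mean turning fractions. The network is \emph{closed} if $\xi=0$.

The nodes are \emph{ideal} if $\dot D_a=u_a$ at almost every time at which $a$ is not starved and none of its successors is blocked. We do not prescribe how scarce supply is shared. The main theorem needs only the following conditions, in which $\eta>0$ is the parameter of the policy.
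\begin{itemize}
\item[(C1)] If $t-s\le1$ and no arc is starved or blocked during $(s,t)$, then $\int_s^t(u_a-\dot D_a)\le\eta$ for every $a$.
\item[(C2)] $\|\xi(t)-\xi(s)\|\le\eta^2$ whenever $|t-s|\le1$.
\item[(C3)] $|N(t)-N(s)|\le\eta^2$ whenever $|t-s|\le1/\eta$.
\end{itemize}
A closed network with ideal nodes satisfies these conditions for every $\eta$. Condition (C1) also leaves room for startup lost times.

\begin{remark}
The results hold for every trajectory that satisfies the stated conditions, so uniqueness is not needed. In a closed network, ideal trajectories exist for any piecewise constant $u$. Indeed, waves have finite speed, so the past determines the nondecreasing bounds $U+\sigma$ and $D+\delta$ for a fixed time ahead. Advance the $D_a$ in small time steps, each as far as $u$ and these bounds allow, and take a uniform limit along a subsequence. A slack that is positive in the limit is locally positive in the approximations, so the limit is ideal.
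\end{remark}

\subsection{The maximal macroscopic fundamental diagram}

The largest balanced flow that the intersections can serve is
\[
\tm=\max\{\theta:\theta\nu\in\operatorname{conv}\mathcal P\}.
\]
The following is assumed throughout.

\begin{assumption}\label{A:1}
For every arc, $0<\tm\nu_a<C_a$.
\end{assumption}

It holds whenever every arc is served by some phase and conflicts with another arc at its downstream node. Indeed, if $a$ and $a'$ are never green together, then $\tm\nu_a/C_a+\tm\nu_{a'}/C_{a'}\le1$.

For $0\le\theta\le\tm$, let $n_a^-(\theta)<n_a^+(\theta)$ be the two solutions of $Q_a(n/l_a)=\theta\nu_a$. By concavity and Assumption~\ref{A:1}, $n_a^-$ is increasing, $n_a^+$ is decreasing, and both are bi-Lipschitz on $[0,\tm]$. Extend $Q_a$ by zero and define the Lipschitz function
\[
\Phi(n)=\min\Big\{\tm,\ \min_a\frac{Q_a(n_a/l_a)}{\nu_a}\Big\}.
\]
For $0<\theta\le\tm$, we have $\Phi(n)\ge\theta$ if and only if $n_a^-(\theta)\le n_a\le n_a^+(\theta)$ for all $a$. Also, $\Phi(n)>0$ if and only if no arc is empty or fully jammed.

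\begin{definition}[Maximal MFD]
For $0\le N\le N_{\jam}$,
\[
G(N)=\max_{\sum_an_a=N}\Phi(n)=\max\Big\{\theta\in[0,\tm]:\ \sum_an_a^-(\theta)\le N\le\sum_an_a^+(\theta)\Big\}.
\]
\end{definition}

The function $G$ is concave because $\Phi$ is concave on $\prod_a[0,\rj_al_a]$. The second expression shows that $G$ is Lipschitz and positive on $(0,N_{\jam})$. For triangular relations with free-flow speeds $v_a$ and backward wave speeds $v_a'>0$,
\begin{equation}\label{E:tri}
G(N)=\min\Big\{\frac{N}{\sum_a\nu_al_a/v_a},\ \ \tm,\ \ \frac{N_{\jam}-N}{\sum_a\nu_al_a/v_a'}\Big\}.
\end{equation}

Below, $M$ and $c$ denote positive constants that may change from line to line.

\begin{proposition}\label{P:upper}
There is a constant $M$, depending only on the network, such that under every policy and on every interval $[s,t]$,
\begin{gather}
\|\Delta D-\nu\,\Delta\Theta\|\le M\|\Delta n-\Delta\xi\|,\qquad \Delta\Theta\le\tm(t-s)+M\|\Delta n-\Delta\xi\|,\label{E:balance}\\
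\Delta\Theta\le(t-s)\,\Phi(n^{\mathrm{av}})+M(1+\|\Delta\xi\|)\le(t-s)\,G(N^{\mathrm{av}})+M(1+\|\Delta\xi\|),\label{E:upper}
\end{gather}
where $n^{\mathrm{av}}$ and $N^{\mathrm{av}}$ are averages over $[s,t]$.
\end{proposition}

\begin{proof}
The vector $\Delta D-\nu\Delta\Theta$ has zero sum, and $B$ maps it to $\Delta n-\Delta\xi$. Since $B$ is injective on vectors with zero sum, the first inequality follows. The set $\operatorname{conv}\mathcal P$ is closed under decreasing coordinates within the nonnegative orthant, so it contains $\Delta D/(t-s)$. The second inequality then follows from the first.

For almost every $x$,
\[
\int_s^tQ_a(\rho_a(x,r))\,\dd r=H_a(x,t)-H_a(x,s)\ge D_a(t)-U_a(s)\ge\Delta D_a-\rj_al_a .
\]
Averaging over $x$ and applying Jensen's inequality gives $\Delta D_a\le(t-s)Q_a(n_a^{\mathrm{av}}/l_a)+\rj_al_a$. Together with \eqref{E:balance}, this proves \eqref{E:upper}.
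\end{proof}

\subsection{Queue position backpressure (QPBP)}

Fix for each arc a threshold density $k_a$ with $Q_a(k_a)>\tm\nu_a$. A critical density is always a valid choice. The \emph{queue tail} $x_a(t)$ is the largest maximizer over $[0,l_a]$ of
\[
x\mapsto\int_x^{l_a}\big(\rho_a(x',t)-k_a\big)\,\dd x',
\]
and $y_a(t)=1-x_a(t)/l_a\in[0,1]$ is the fraction of the arc covered by the queue. If the density is below $k_a$ upstream of some point and above $k_a$ downstream of it, that point is the queue tail. The pressure and the weight of arc $a$ are
\begin{equation}\label{E:policy}
P_a(t)=n_a(t)-n_a(0)+\eta^2\int_0^ty_a(r)\,\dd r,\qquad w_a(t)=\eta+P_a(t)-\sum_b\pi_{ab}P_b(t).
\end{equation}

\begin{definition}[QPBP]
Each node $i$ has its own sequence of decision times, which starts at zero, tends to infinity and has gaps of at most $\eta^2$. At a decision time, the node selects a phase $u\in\mathcal P_i$ that maximizes $\sum_aw_au_a$ over its inbound arcs. It keeps this phase until its next decision.
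\end{definition}

A node uses only its own phases and turning fractions and measurements on its adjacent arcs. The flow-density relations enter only through the thresholds $k_a$. An arc whose weight is negative at the decision time is not served, because removing it from the phase would increase the objective. Unlike PWBP, therefore, QPBP sometimes holds vehicles that could move.

\section{Network performance}\label{S:proof}

Throughout this section we fix $g>0$ and a QPBP trajectory that satisfies (C1)--(C3). Constants, including those in $O(\cdot)$, depend only on the network, the thresholds and $g$. We take $\eta$ sufficiently small in terms of the same data.

Let $p$ be the vector $P$ with its mean subtracted from every coordinate, so that $w_a=\eta-\ip{B_a}{p}$. Define the \emph{set point} $m=n-p$. Then $\sum_am_a=N$ and
\begin{equation}\label{E:m}
m_a(t)=n_a(0)+\frac{N(t)-N(0)}{J}-\eta^2\int_0^t\Big(y_a-\frac1J\sum_by_b\Big)\dd r .
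\end{equation}
We show in turn that the counts stay close to $m$, that the flow is close to $\Phi(m)$, and that the queue positions move $m$ toward a maximizer of $\Phi$.

\subsection{The counts follow the set point}

\begin{lemma}\label{L:memory}
There are constants $0<\tau\le1\le T_0$ such that the following hold for every arc (index omitted), every $t\ge T_0$ and every $\theta\in[0,\tm]$.
\begin{itemize}
\item[(i)] $H^0(\cdot,t)$ exceeds both $H^{\IN}(\cdot,t)$ and $H^{\OUT}(\cdot,t)$, and the minimizers in the latter two lie in $[t-T_0,t]$.
\item[(ii)] There are $s,s'\in[t-T_0,t-\tau]$ with
\begin{align*}
U(t)-U(s)&\ge\theta\nu(t-s)+n^+(\theta)-n(s)-\sigma(t),\\
D(t)-D(s')&\ge\theta\nu(t-s')+n(s')-n^-(\theta)-\delta(t).
\end{align*}
\item[(iii)] There are $r^\pm\in(0,T_0]$, independent of $t$, with
\begin{align*}
\sigma(t)&\le n^+(\theta)-n(t)+\theta\nu r^+-\big(D(t)-D(t-r^+)\big),\\
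\delta(t)&\le n(t)-n^-(\theta)+\theta\nu r^--\big(U(t)-U(t-r^-)\big).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{E:balance} and (C2), the increments of $U$ and $D$ over an interval of length $r$ are at most $(\tm\nu+M\eta^2)r+M$. On the other hand, $\Gamma(x,r)\ge Q(k)r-kl$ for $|x|\le l$, and $Q(k)>\tm\nu$. Hence, for large $T_0$, every candidate in the Lax--Hopf formula that looks back at least $T_0$ time units exceeds $U(t)+\rj l$. The candidates with $s=t$ do not exceed this value. This proves (i).

Choose $\tau\le1$ so that $\tau\operatorname{Lip}(Q)\le l$ on every arc. For $r\le\tau$ we have $\Gamma(l,r)=0$ and $\Gamma(-l,r)=\rj l$. Since $U$ and $D$ are nondecreasing, there are minimizers $s,s'\le t-\tau$ with
\[
U(t)+\sigma(t)=D(s)+\Gamma(-l,t-s),\qquad D(t)+\delta(t)=U(s')+\Gamma(l,t-s').
\]
Inserting $\rho=n^\pm(\theta)/l$ into \eqref{E:Gamma} gives
\begin{equation}\label{E:cuts}
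\Gamma(-l,r)\ge\theta\nu r+n^+(\theta),\qquad \Gamma(l,r)\ge\theta\nu r-n^-(\theta),
\end{equation}
and (ii) follows.

By concavity, equality holds in \eqref{E:cuts} at $r=r^+$ and $r=r^-$, respectively, where $r^\pm=l/|Q'(n^\pm(\theta)/l)|$ and $Q'$ is a one-sided derivative taken within $[0,\rj]$. These slopes have absolute value at least $(Q(k)-\tm\nu)/\rj$, so $r^\pm\le T_0$ after enlarging $T_0$. Using $t-r^\pm$ as candidates in $H^{\OUT}(0,t)$ and $H^{\IN}(l,t)$ gives (iii).
\end{proof}

The next lemma is geometric. It says that if arcs with clearly negative weights are never served, then any sufficient amount of flow balances the pressures. It does not matter which of the other arcs move, and this is what allows us to handle spillback.

\begin{lemma}\label{L:geom}
There is a constant $M_1$, depending only on $\Pi$, with the following property. Let $e>0$, let $D:[s,t]\to\mathbb R^J$ be Lipschitz and nondecreasing, and let $q(r)=q(s)+B(D(r)-D(s))$, where $q(s)$ has zero sum. Suppose that, almost everywhere, $\dot D_a>0$ implies $\ip{B_a}{q}\le e$. Then $\|q\|\le3\|q(s)\|+M_1e$ on $[s,t]$. If moreover $\sum_a\Delta D_a\ge M_1\|q(s)\|$, then $\|q(t)\|\le M_1e$.
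\end{lemma}

\begin{proof}
The hypothesis says that each measure $\dd D_a$ is carried by the set where $\ip{B_a}{q}\le e$. We may therefore parametrize the path by total flow, so that $\sum_a\dot D_a=1$ and $\|\dot q\|\le\sqrt2$.

Consider all paths so parametrized on $[0,1]$ with $\|q(0)\|=1$, without the hypothesis on $e$. They form a compact set under uniform convergence, and the functional
\[
\mathcal I=\sum_a\int_0^1|\ip{B_a}{q}|\,\dd D_a
\]
is continuous on it. Suppose that $\mathcal I=0$. Then, almost everywhere, either $\dot D_a=0$ or $\ip{B_a}{q}=0$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so
\[
\|\dot q\|^2=\sum_a\dot D_a\ip{B_a}{\dot q}=0\quad\text{almost everywhere.}
\]
Thus $B\dot D=0$ and $\dot D=\nu$. All entries of $\nu$ are positive, so $B^{\top}q=0$. Since $q$ has zero sum, $q=0$, a contradiction. Hence $\mathcal I\ge\gamma$ for some $\gamma\in(0,1)$.

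Return to the given path, and consider a stretch of length $R$ that starts at a point with $\|q\|=R$. On this stretch $\|q\|\le3R$, and by scaling the integral above is at least $\gamma R^2$. Since $z\le2e-|z|$ whenever $z\le e$, the change in $\frac12\|q\|^2$ over the stretch is
\[
\sum_a\int\ip{B_a}{q}\,\dd D_a\le2eR-\gamma R^2 .
\]
If $R\ge R_0:=4e/\gamma$, the stretch therefore ends with $\|q\|\le(1-\gamma/2)R$. By iteration, the norm is at most $R_0$ at some point within total flow $2\|q(s)\|/\gamma$, and until then it is at most $3\|q(s)\|$. Any later excursion above $R_0$ is contained in one stretch of length $R_0$, so the norm stays below $3R_0$. Take $M_1=12/\gamma$.
\end{proof}

To apply the lemma from time $s$, put $\widetilde p(r)=p(s)+B(D(r)-D(s))$. Let $r\in[s,s+T_0+1]$, and let $r'$ be either $r$ or the latest decision time of some node. By \eqref{E:cons}, \eqref{E:policy} and (C2),
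\begin{equation}\label{E:frozen}
\|\widetilde p(r)-p(r')\|\le M\eta^2\le\eta .
\end{equation}

\begin{lemma}\label{L:free}
For every $K$ there is a constant $M_K$ with the following property. If $t-s\le1$, $\|p\|\le K\eta$ on $[s,t]$, and no arc is starved or blocked during $(s,t)$, then $\Delta\Theta\ge\tm(t-s)-M_K\eta$.
\end{lemma}

\begin{proof}
Let $\widetilde w_a=\eta-\ip{B_a}{\widetilde p}$. Each node maximizes its objective over $\mathcal P_i$, hence over $\operatorname{conv}\mathcal P_i$. By \eqref{E:frozen} and $B\nu=0$,
\[
\sum_a\widetilde w_au_a\ge\sum_a\widetilde w_a\,\tm\nu_a-M\eta^2=\eta\tm-M\eta^2 .
\]
Since $|\widetilde w_a|\le(2K+3)\eta$, condition (C1) gives $\sum_a\int_s^t\widetilde w_a\,\dd D_a\ge\eta\tm(t-s)-M(K+1)\eta^2$. The left-hand side equals $\eta\Delta\Theta+\frac12\|p(s)\|^2-\frac12\|\widetilde p(t)\|^2$, which is at most $\eta\Delta\Theta+\frac12K^2\eta^2$. Divide by $\eta$.
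\end{proof}

\begin{lemma}\label{L:rigid}
If $\Phi(m)\ge g/2$ on $[0,t'+T_0+1]$, then $\|n-m\|=\|p\|\le M\eta$ on $[0,t']$.
\end{lemma}

\begin{proof}
Let $K=3M_1+1$. Since $p(0)=0$, it suffices to show the following for $s\le t'$ and $t=s+T_0+1$: if $\|p(s)\|\le K\eta$, then $\|p\|\le4K\eta$ on $[s,t]$ and $\|p(t)\|\le K\eta$.

An arc is served only if $\ip{B_a}{p}\le\eta$ at the latest decision time of its node. By \eqref{E:frozen}, Lemma~\ref{L:geom} applies to $\widetilde p$ with $e=3\eta$. It gives $\|p\|\le3K\eta+3M_1\eta+\eta=4K\eta$ on $[s,t]$. Hence $\Phi(n)\ge g/4$ there, and so $c\le n_a\le\rj_al_a-c$ for every $a$.

Suppose that some arc is starved or blocked at a time in $[t-1,t]$. Lemma~\ref{L:memory}(ii) with $\theta=0$ shows that at least $c$ vehicles left or entered it during $[s,t]$, so $\Delta\Theta\ge c-M\eta^2$. If there is no such time, Lemma~\ref{L:free} gives $\Delta\Theta\ge\tm-M_{4K}\eta$. In both cases $\Delta\Theta\ge M_1K\eta$ for small $\eta$. The second part of Lemma~\ref{L:geom} now gives $\|p(t)\|\le3M_1\eta+\eta=K\eta$.
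\end{proof}

\subsection{Flows and queue positions at a given set point}

Let $t_j=T_0+j/\eta$ for $j\ge0$. Call the window $I=[t_j,t_{j+1}]$ \emph{regular} if $\Phi(m(t_i))\ge3g/4$ for all $i\le j$. In this subsection we fix a regular window and write
\[
I'=[t_j-T_0,t_{j+1}],\qquad \mu=m(t_j),\qquad \theta=\Phi(\mu),
\]
\[
\alpha_a=n_a^+(\theta)-\mu_a\ge0,\qquad \beta_a=\mu_a-n_a^-(\theta)\ge0 .
\]
Thus $\alpha_a$ is the spare space, and $\beta_a$ the number of spare vehicles, on arc $a$ at total flow $\theta$.

By \eqref{E:m} and (C3), $m$ changes by $O(\eta)$ over any interval of length $2/\eta$. Hence Lemma~\ref{L:rigid} applies up to time $t_{j+1}$. By (C2), the increments of $\xi$ within $I'$ are $O(\eta)$. With \eqref{E:balance}, we obtain on $I'$ and on each of its subintervals $[s,t]$
\begin{equation}\label{E:window}
\begin{gathered}
n=\mu+O(\eta),\qquad \Delta\Theta\le\tm(t-s)+O(\eta),\\
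\Delta U_a=\nu_a\Delta\Theta+O(\eta),\qquad \Delta D_a=\nu_a\Delta\Theta+O(\eta).
\end{gathered}
\end{equation}

\begin{lemma}\label{L:flow}
On every interval $[s,t]\subseteq I'$, we have $\Delta\Theta=\theta(t-s)+O(1)$.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{E:upper}, because $\Phi(n^{\mathrm{av}})=\theta+O(\eta)$ and $t-s\le2/\eta$.

For the lower bound let $E(r)=\Theta(r)-\theta r$, and take any $r\in[s+T_0+1,t]$. If no arc is starved or blocked in $[r-1,r]$, Lemma~\ref{L:free} gives $E(r)\ge E(r-1)-O(\eta)$. Otherwise let $r_1$ be the last time in $[r-1,r]$ at which some slack vanishes. Lemma~\ref{L:free} gives $E(r)\ge E(r_1)-O(\eta)$. Apply Lemma~\ref{L:memory}(ii) to that slack. By \eqref{E:window} and $\alpha_a,\beta_a\ge0$, there is $r_2\in[r_1-T_0,r_1-\tau]$ with $E(r_1)\ge E(r_2)-O(\eta)$.

In both cases we have stepped back by an amount between $\tau$ and $T_0+1$ at a cost of $O(\eta)$. Starting from $t$, we come within $T_0+1$ of $s$ after $O(1/\eta)$ steps. Since $E$ is Lipschitz, $E(t)\ge E(s)-O(1)$.
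\end{proof}

The next two lemmas show that the queue tail reveals the slacks, and through them $\alpha_a$ and $\beta_a$.

\begin{lemma}\label{L:tail}
For every arc and every time in $I$,
\[
c(1-y)-M\eta\le\sigma\le M(1-y+\eta),\qquad cy-M\eta\le\delta\le M(y+\eta).
\]
\end{lemma}

\begin{proof}
Fix $t\in I$ and omit it from the notation. Let $f=\tm\nu$ and $\rho^\pm=n^\pm(\tm)/l$, so that $Q(\rho^\pm)=f$ and $\rho^-<k<\rho^+$. We claim that for $0\le x<x'\le l$,
\begin{equation}\label{E:slopes}
\begin{aligned}
H^{\IN}(x)-H^{\IN}(x')&\le\rho^-(x'-x)+O(\eta),\\
H^{\OUT}(x)-H^{\OUT}(x')&\ge\rho^+(x'-x)-O(\eta).
\end{aligned}
\end{equation}
Let $t-r\in I'$ be a minimizer for $H^{\IN}(x')$, and let $\lambda=x/x'$. Since $\Gamma$ is positively homogeneous,
\[
\Gamma(x',r)=\Gamma(x,\lambda r)+\Gamma(x'-x,(1-\lambda)r)\ge\Gamma(x,\lambda r)+f(1-\lambda)r-\rho^-(x'-x).
\]
By \eqref{E:window}, $U(t-\lambda r)\le U(t-r)+f(1-\lambda)r+O(\eta)$. Using $t-\lambda r$ as a candidate for $H^{\IN}(x)$ proves the first inequality. For the second, let $t-r$ be a minimizer for $H^{\OUT}(x)$ and let $\lambda=(l-x')/(l-x)$. Then
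\[
\Gamma(x-l,r)\ge\Gamma(x'-l,\lambda r)+f(1-\lambda)r+\rho^+(x'-x),
\]
and we use $t-\lambda r$ as a candidate for $H^{\OUT}(x')$ in the same way.

Both $H^{\IN}$ and $H^{\OUT}$ have slopes in $[-\rj,0]$, so their difference $H^{\IN}-H^{\OUT}$ is $\rj$-Lipschitz. By Lemma~\ref{L:memory}(i), the difference equals $-\sigma$ at $x=0$ and $\delta$ at $x=l$. It therefore has a zero $x_0$, and \eqref{E:slopes} gives
\[
(\rho^+-\rho^-)x_0-O(\eta)\le\sigma\le\rj x_0,\qquad(\rho^+-\rho^-)(l-x_0)-O(\eta)\le\delta\le\rj(l-x_0).
\]
The queue tail maximizes $W(x)=H(x)+kx$. Apply \eqref{E:slopes} with $H\le H^{\IN}$ to the left of $x_0$ and with $H\le H^{\OUT}$ to the right. Since all three functions agree at $x_0$,
\[
W(x)\le W(x_0)-\min\{k-\rho^-,\rho^+-k\}\,|x-x_0|+O(\eta).
\]
Hence the queue tail $l(1-y)$ is within $O(\eta)$ of $x_0$, and the lemma follows.
\end{proof}

\begin{lemma}\label{L:avg}
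The average $Y_a$ of $y_a$ over $I$ satisfies
\[
c\alpha_a^2-M\eta\le1-Y_a\le M(\alpha_a+\eta),\qquad c\beta_a^2-M\eta\le Y_a\le M(\beta_a+\eta).
\]
\end{lemma}

\begin{proof}
Omit the arc index and let $S$ be the average of $\sigma$ over $I$. By Lemma~\ref{L:tail}, the first pair of inequalities follows from
\begin{equation}\label{E:S}
S\le\alpha+O(\eta)\qquad\text{and}\qquad\alpha^2\le M(S+\eta).
\end{equation}
By \eqref{E:window} and Lemma~\ref{L:flow}, the average of $D(t)-D(t-r^+)$ over $I$ is
\[
\eta\int_0^{r^+}\big(D(t_{j+1}-r)-D(t_j-r)\big)\,\dd r=\theta\nu r^++O(\eta).
\]
Averaging Lemma~\ref{L:memory}(iii) thus gives the first inequality in \eqref{E:S}.

The second is trivial if $\alpha=O(\eta)$, so assume that $\alpha/\eta$ exceeds a large constant. The set $Z=\{t\in I:\sigma(t)>\alpha/2\}$ is open in $I$ and has measure $|Z|\le2S/(\alpha\eta)$. Let $E(t)=U(t)-\theta\nu t$. By Lemma~\ref{L:memory}(ii), for each $t\in I\setminus Z$ there is $s\in[t-T_0,t-\tau]$ with $E(t)-E(s)\ge\alpha/4$.

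Move backward from $t_{j+1}$ until reaching or passing $t_j$. From a point outside $Z$, jump to such an $s$. From a point of $Z$, slide to the left end of its component. The slides have total length at most $|Z|$, so there are at least $(1/\eta-|Z|)/T_0$ jumps. Along the slides, $\dot E\ge-\theta\nu$. The total change in $E$ is $O(1)$ by Lemma~\ref{L:flow}, so
\[
\frac{\alpha}{4T_0}\Big(\frac1\eta-|Z|\Big)-\theta\nu|Z|\le M .
\]
Since $\alpha\le\rj l$, this gives $\alpha\le M\eta(1+|Z|)\le M(\eta+S/\alpha)$, which proves \eqref{E:S}.

The inequalities for $\beta$ follow in the same way, with $\delta$ in place of $\sigma$, $r^-$ in place of $r^+$, and $U$ and $D$ interchanged.
\end{proof}

\subsection{Near-optimality of QPBP}

\begin{theorem}\label{T:main}
Let Assumption~\ref{A:1} hold and let $g>0$. There are constants $\eta_0$ and $M$, depending only on the network, the thresholds and $g$, with the following property. Consider any QPBP trajectory with $\eta\le\eta_0$ that satisfies \textup{(C1)--(C3)}. Suppose that $\Phi(n(0))\ge g$ and that $G(N(t))\ge g$ on $[0,T]$. Then:
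\begin{itemize}
\item[(i)] $\Phi(n(t))\ge g-M\sqrt\eta>0$ for $0\le t\le T$. In particular, no arc becomes empty or fully jammed.
\item[(ii)] $\Phi(n(t))\ge G(N(t))-M\sqrt\eta$ for $\eta^{-5/2}\le t\le T$.
\item[(iii)] For every arc $a$ and all $\eta^{-5/2}\le s\le t\le T$,
\[
\Big|D_a(t)-D_a(s)-\nu_a\int_s^tG(N(r))\,\dd r\Big|\le M\big(1+\sqrt\eta\,(t-s)\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Write $\theta_j=\Phi(m(t_j))$ and $d_j=G(N(t_j))-\theta_j$. Since $\sum_am_a=N$, we have $0\le d_j\le\tm$. Suppose that the $j$th window is regular, and use the notation of the previous subsection.

The definition of $G$ and the bi-Lipschitz property of $n_a^\pm$ give
\[
\sum_a\alpha_a=\sum_an_a^+(\theta_j)-N(t_j)\ge\sum_a\big(n_a^+(\theta_j)-n_a^+(\theta_j+d_j)\big)\ge cd_j ,
\]
and likewise $\sum_a\beta_a\ge cd_j$. By Lemma~\ref{L:avg}, the mean $\overline Y=\frac1J\sum_aY_a$ satisfies
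\[
\min\{\overline Y,\,1-\overline Y\}\ge cd_j^2-M\eta .
\]
By \eqref{E:m} and (C3), the next set point $\mu'=m(t_{j+1})$ is $\mu_a'=\mu_a-\eta(Y_a-\overline Y)+O(\eta^2)$. The upper bounds of Lemma~\ref{L:avg} now give, for every arc,
\begin{align*}
n_a^+(\theta_j)-\mu_a'&=\alpha_a-\eta(1-Y_a)+\eta(1-\overline Y)+O(\eta^2)\ge(1-M\eta)\alpha_a+c\eta d_j^2-M\eta^2,\\
\mu_a'-n_a^-(\theta_j)&=\beta_a-\eta Y_a+\eta\overline Y+O(\eta^2)\ge(1-M\eta)\beta_a+c\eta d_j^2-M\eta^2 .
\end{align*}
Hence $n_a^-(\theta_j)+X\le\mu_a'\le n_a^+(\theta_j)-X$ for all $a$, where $X=c\eta d_j^2-M\eta^2$.

If $X\ge0$, the Lipschitz property of $n_a^\pm$ gives $\theta_{j+1}\ge\min\{\tm,\theta_j+cX\}$. This minimum is the second term, because $cX\le d_j$ for small $\eta$. If $X<0$, then $d_j^2=O(\eta)$, and the Lipschitz property of $\Phi$ gives $\theta_{j+1}\ge\theta_j-O(\eta^2)$. Moreover, $G(N)$ changes by $O(\eta^2)$ over the window. So there are fixed constants $c_2,M_2>0$ with
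\begin{equation}\label{E:rec}
\theta_{j+1}\ge\theta_j+c_2\eta d_j^2-M_2\eta^2,\qquad d_{j+1}\le d_j-c_2\eta d_j^2+M_2\eta^2 .
\end{equation}

Put $d_*=\sqrt{M_2\eta/c_2}$. By \eqref{E:m}, $\theta_0\ge g-O(\eta)$. Consider a regular window with $t_j\le T$. If $d_j\ge d_*$, then $\theta_{j+1}\ge\theta_j$. Otherwise $\theta_{j+1}\ge g-d_*-M_2\eta^2$. By induction, every window that starts by time $T$ is regular and has $\theta_j\ge g-O(\sqrt\eta)$. Since $n=m(t_j)+O(\eta)$ on the corresponding interval $I'$, and the first such interval contains $[0,T_0]$, this proves (i).

For small $\eta$, the map $d\mapsto d-c_2\eta d^2+M_2\eta^2$ is increasing on $[0,\tm]$ and fixes $d_*$. By \eqref{E:rec}, the numbers $e_j=\max\{d_j-d_*,0\}$ satisfy $e_{j+1}\le e_j-c_2\eta e_j^2$. Therefore $e_j\le1/(c_2\eta j)$ for $j\ge1$. A window that contains a time $t\ge\eta^{-5/2}$ has $j\ge\eta^{-3/2}/2$, so $d_j=O(\sqrt\eta)$. This proves (ii).

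On each such window, $\theta_j=G(N(r))+O(\sqrt\eta)$ for all $r$. The interval $[s,t]$ meets at most $2+\eta(t-s)$ windows. Summing Lemma~\ref{L:flow} and \eqref{E:window} over them proves (iii).
\end{proof}

\begin{corollary}\label{C:closed}
Consider a closed network with ideal nodes, started with no empty or fully jammed arc. Every policy satisfies $\limsup_{t\to\infty}\Theta(t)/t\le G(N)$. For small $\eta$, QPBP satisfies $\liminf_{t\to\infty}\Theta(t)/t\ge G(N)-M\sqrt\eta$.

Suppose that QPBP is run in stages $h=1,2,\ldots$, where stage $h$ uses the parameter $\eta_h=\eta_1/h$, lasts $\eta_h^{-3}$, and starts with all pressures reset to zero. If $\eta_1$ is small enough, then $D_a(t)/t\to\nu_aG(N)$ for every arc.
\end{corollary}

\begin{proof}
The first two statements follow from Proposition~\ref{P:upper} and Theorem~\ref{T:main} with $g=\Phi(n(0))/2$. By part (ii) of the theorem, each stage ends with $\Phi(n)\ge G(N)-M\sqrt{\eta_1}\ge g$. The theorem therefore applies to the next stage with the same constants. By part (iii), the error in cumulative flow incurred during any initial part of stage $h$ is $O(\eta_h^{-5/2})$. Through stage $h$ these errors add up to order $h^{7/2}$, while the elapsed time has order $h^4$.
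\end{proof}

Some condition on the initial state is necessary, since a circuit of fully jammed arcs never moves; compare the gridlock example in \cite{LJ}. Apart from $\Phi(n(0))>0$, the initial density profiles are arbitrary.

\section{Perimeter control and recovery from congestion}\label{S:perimeter}

\subsection{The reservoir limit}

We now open the network. A fraction $\varepsilon\chi_a$ of the flow that leaves arc $a$ ends its trip, where $\chi_a\ge0$ and $\chi:=\sum_a\nu_a\chi_a>0$. Trips thus traverse on the order of $1/\varepsilon$ arcs. Let $A_b^\varepsilon(t)$ be the cumulative number of vehicles admitted to arc $b$, so that
\[
\xi_b(t)=A_b^\varepsilon(t)-\varepsilon\sum_a\chi_a\pi_{ab}D_a(t).
\]
We let $\varepsilon\to0$ with a fixed initial state and use the slow time $z=\varepsilon t\in[0,z_0]$. We say that the admissions \emph{have profile} $A$ if $A_b^\varepsilon(t+1)-A_b^\varepsilon(t)=O(\varepsilon)$ uniformly in $t$, and $\sum_bA_b^\varepsilon(z/\varepsilon)\to A(z)$ uniformly on $[0,z_0]$. The reservoir equation of \cite{Daganzo07} with MFD $G$ is
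\begin{equation}\label{E:reservoir}
R(z)=N(0)+A(z)-\chi\int_0^zG(R(z'))\,\dd z' .
\end{equation}

\begin{theorem}\label{T:reservoir}
Let Assumption~\ref{A:1} hold, let $\Phi(n(0))>0$, and suppose that the solution $R$ of \eqref{E:reservoir} stays in $(0,N_{\jam})$ on $[0,z_0]$.
\begin{itemize}
\item[(i)] Under any family of signal policies whose admissions have profile $A$, we have $\liminf_{\varepsilon\to0}N(z/\varepsilon)\ge R(z)$ for every $z\in[0,z_0]$.
\item[(ii)] Suppose that the signals follow QPBP with $\eta\to0$ and $\varepsilon=o(\eta^3)$, that \textup{(C1)} holds, and that the admissions have profile $A$. Then $N(z/\varepsilon)\to R(z)$ uniformly on $[0,z_0]$.
\end{itemize}
\end{theorem}

\begin{proof}
On $[0,z_0/\varepsilon]$ we have $\xi=O(1)$. By \eqref{E:balance},
\[
N(z/\varepsilon)=N(0)+\sum_bA_b^\varepsilon(z/\varepsilon)-\chi\,\varepsilon\Theta(z/\varepsilon)+O(\varepsilon).
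\]
The functions $z\mapsto\varepsilon\Theta(z/\varepsilon)$ are uniformly Lipschitz. Every sequence $\varepsilon\to0$ therefore has a subsequence along which they converge uniformly to a Lipschitz function $F$. Along it, $N(z/\varepsilon)$ converges uniformly to $L=N(0)+A-\chi F$.

Multiply \eqref{E:upper} by $\varepsilon$, pass to the limit, and shrink the interval. This gives $F'\le G(L)$ almost everywhere, so
\[
(R-L)'\le\chi\big(G(L)-G(R)\big)\le M|R-L| .
\]
Gronwall's inequality applied to $\max\{R-L,0\}$ gives $L\ge R$. This proves (i).

For (ii), note that $\varepsilon=o(\eta^3)$ implies (C2) and (C3) for small $\varepsilon$. Choose $g>0$ smaller than both $\Phi(n(0))$ and the minimum of $G(R)$ on $[0,z_0]$. On any interval $[0,z_1]$ on which $G(L)>g$, Theorem~\ref{T:main} applies for small $\varepsilon$ in the subsequence. Its transient lasts $\varepsilon\eta^{-5/2}\to0$ in slow time, so part (iii) gives $F(z)=\int_0^zG(L)$. Since $G$ is Lipschitz, \eqref{E:reservoir} has a unique solution, and $L=R$ on $[0,z_1]$. By continuity, $G(L)$ cannot reach $g$. Hence $L=R$ on $[0,z_0]$ for every subsequential limit.
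\end{proof}

In this limit there is no trade-off between interior and perimeter control. For any admission profile covered by the theorem, the same local policy minimizes the accumulation and maximizes the number of completed trips at every time. This holds regardless of where the vehicles are admitted. The limiting flow is $G(R)$ during both loading and unloading, so there is no hysteresis. What remains for the perimeter controller is the choice of $A$ in the scalar equation \eqref{E:reservoir}.

\begin{corollary}[Recovery]
Suppose that $\Phi(n(0))>0$, that no vehicles are admitted, and that $0<N_1<N(0)$. Under QPBP as in Theorem~\ref{T:reservoir}(ii), the accumulation reaches $N_1$ at time
\[
\frac{1+o(1)}{\varepsilon\chi}\int_{N_1}^{N(0)}\frac{\dd N}{G(N)},
\]
and no family of policies achieves a smaller leading term.
\end{corollary}

\begin{proof}
With $A=0$, the solution $R$ is positive and strictly decreasing, and it reaches $N_1$ at $z=\chi^{-1}\int_{N_1}^{N(0)}\dd N/G(N)$. The accumulation is nonincreasing, so both claims follow from Theorem~\ref{T:reservoir}.
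\end{proof}

\subsection{Comparison with BP and PWBP}

For single-stream arcs, BP gives arc $a$ the weight $n_a-\sum_b\pi_{ab}n_b$. PWBP with unit constants gives it the weight
\[
\Big|\int_0^{l_a}\frac{x}{l_a}\,\rho_a\,\dd x-\sum_b\pi_{ab}\int_0^{l_b}\Big(1-\frac{x}{l_b}\Big)\rho_b\,\dd x\Big|
\]
and multiplies this by the flux that the demand of $a$ and the supplies of its successors would allow. Both policies select a maximizing phase at each instant.

Consider a closed network with one ideal node and two loops, of lengths $l_1=100$ and $l_2=1$. Both have $Q(\rho)=\min\{\rho,1-\rho\}$. Each loop sends one quarter of its outflow to loop 1 and three quarters to loop 2. The node serves at most one loop at a time, at rate $1/2$. Initially, loop 1 is empty except for a standing queue of length 10 at its stop line, and loop 2 has density $1/2$. Thus $N=10.5$ and $N_{\jam}=101$. Here $\nu=(1/4,3/4)$ and $\tm=1/2$, so Assumption~\ref{A:1} holds, and \eqref{E:tri} gives $G(N)=42/103$.

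\begin{proposition}\label{P:example}
In this network, $\Theta(t)\le2/3$ for all $t$ under BP and under PWBP. Under QPBP, the long-run flow is within $O(\sqrt\eta)$ of $42/103$.
\end{proposition}

\begin{proof}
The last statement follows from Corollary~\ref{C:closed}. For the first, note that $n_2=\frac12+\frac34D_1-\frac14D_2\le1$. As long as $D_2\le1/4$, it follows that $D_1\le3/4$ and that at most $1/4$ has entered loop 1. At least nine vehicles then remain in the last tenth of loop 1, and its demand at the stop line is its capacity.

In the PWBP weights, the subtracted term is at most $\frac14\cdot\frac54+\frac34\cdot\frac12<1$. The first term exceeds 8 for loop 1 and is at most $1/2$ for loop 2. So loop 1 has weight above 7 and loop 2 has weight below 1. Both loops face the same supplies, so the flux available to loop 1 is at least that available to loop 2. Hence PWBP never serves loop 2 when it could move. The BP weights are $\frac34(n_1-n_2)>0$ and $-\frac14(n_1-n_2)<0$, so BP does not serve loop 2 either. Therefore $D_2$ remains zero, and $n_2\le1$ gives $D_1\le2/3$.
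\end{proof}

\section{Conclusion and outlook}\label{S:end}

For first order networks with fixed turning fractions that satisfy Assumption~\ref{A:1}, the best MFD that signal control can produce is the explicit function $G$. A decentralized policy approaches it at every accumulation, from any state with no empty or fully jammed arc, and no driver has to change route. The policy combines two actions: it holds traffic to keep the arc counts steady, and it redistributes vehicles slowly according to the positions of the queue tails. This is consistent with the findings of \cite{GGN,LZ}, which concern particular controllers that always give green to some approach and act on a coarser time scale.

Several questions remain open. The constant in Lemma~\ref{L:geom} comes from a compactness argument, so we do not know how small $\eta$ must be in a large network. The exponents in Theorem~\ref{T:main} have not been optimized, and the policy has not been tested at realistic cycle lengths. Theorem~\ref{T:reservoir} requires trips that are long compared with the time the controller needs to redistribute vehicles. Short trips, second order dynamics and turning fractions that respond to congestion are not covered.

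\end{document}
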